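# Polynomial Input-to-state Stability at the Critical Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ generate a polynomially stable semigroup with parameter $\alpha$. We study polynomial input-to-state stability (ISS) for input operators $B$ that map into $D((-A)^\alpha)$, the case left open by Wakaiki. For Hilbert state and input spaces, we prove polynomial ISS with respect to bounded inputs whenever $(-A)^\alpha B$ is Hilbert–Schmidt, with no further assumption on $A$. No larger class of operators works for all generators. We also determine the corresponding class for $L^q$ inputs, $q>1$, at the exponent $\alpha(1-1/q)$. On a Banach space with an unconditional basis, the exponent $\alpha$ suffices for all systems with bounded scalar inputs if and only if the space is isomorphic to a Hilbert space. In addition, we characterize polynomial ISS by attractivity for semi-linear systems whose nonlinearity tends to zero with the input, uniformly on bounded sets of states.

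## 1 Introduction

Let $X$ and $U$ be complex Banach spaces, and consider the system
$$
\dot x(t)=Ax(t)+F(x(t),u(t)),\quad t\ge0;\qquad x(0)=x_0, \tag{1.1}
$$
where $A$ generates a uniformly bounded $C_0$-semigroup $(T(t))_{t\geq0}$ on $X$. The semigroup is called

- *semi-uniformly stable* if $\|T(t)(I-A)^{-1}\|\to0$ as $t\to\infty$;
- *polynomially stable with parameter $\alpha>0$* if $\|T(t)(I-A)^{-1}\|=O(t^{-1/\alpha})$ as $t\to\infty$.

Our main concern is the linear case $F(\xi,v)=Bv$ with bounded $B$. We ask how smooth $B$ must be for bounded inputs to produce bounded states.

Input-to-state stability (ISS) goes back to Sontag [14]; see [11] for infinite-dimensional systems. Wakaiki [16] introduced semi-uniform and polynomial ISS and characterized the former by attractivity. Variants have recently been established for saturated feedback systems [10] and Timoshenko equations [4]. For a polynomially stable semigroup with parameter $\alpha$, Proposition 4.3 and Theorem 4.8 of [16] give polynomial ISS in two cases:

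- $\operatorname{ran}(B)\subset D((-A)^\beta)$ for some $\beta>\alpha$;
- $\operatorname{ran}(B)\subset D((-A)^\alpha)$, $B$ has finite rank, and $X$ is a Hilbert space with a Riesz basis of eigenvectors of $A$.

Exponents $\beta<\alpha$ do not suffice, and the case $\beta=\alpha$ for general generators is posed as open in [16, Example 4.4].

The same gap appears in later work. It is asked in [17, Section 3.2] whether orbits starting in $D((-A)^{\alpha/p})$ belong to $L^p$, and this is verified there for certain multiplication semigroups. Paunonen, Seifert, and Vanspranghe [12] show that such integrability, and on Hilbert spaces even its weak form, implies polynomial stability. Their converse loses an arbitrarily small amount of smoothness, and they leave stronger converses open [12, Remark 2.2(b)].

Our main result, Theorem 4.4, removes the Riesz basis assumption and relaxes the finite-rank assumption. On Hilbert spaces, the input operator $B=(-A)^{-\alpha}B_0$ yields polynomial ISS for every generator $A$ of a polynomially stable semigroup with parameter $\alpha$ if and only if $B_0$ is Hilbert–Schmidt. The theorem also covers $L^q$ inputs, $1<q<\infty$. It follows that, on Hilbert spaces, the question of [12, 17] has a positive answer exactly for $p\ge2$. The proof localizes the resolvent to frequency intervals of length one.

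For Banach spaces the answer is negative. Theorem 5.1 shows that every Banach space with an unconditional basis, unless it is isomorphic to a Hilbert space, carries a counterexample to the case $\beta=\alpha$ with $B$ of rank one.

We also add decay rates to the attractivity characterization of [16]. If $F(\xi,v)\to0$ as $v\to0$ uniformly for bounded $\xi$, then polynomial ISS is equivalent to the attractivity conditions together with polynomial stability of the semigroup.

Section 2 collects definitions and known results, and Section 3 contains the attractivity characterization. The critical exponent is treated on Hilbert spaces in Section 4 and on Banach spaces in Section 5.

*Notation:* We write $\mathbb R_+:=[0,\infty)$, $\mathbb N_0:=\mathbb N\cup\{0\}$, $R(\lambda,A):=(\lambda I-A)^{-1}$ for $\lambda$ in the resolvent set $\varrho(A)$, and $\|x\|_A:=\|x\|+\|Ax\|$. The comparison classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones, and $\mathcal L(U,X)$ is the space of bounded operators. For Hilbert spaces and $r<\infty$, $\mathcal S_r(U,X)$ consists of the compact operators with singular values in $\ell^r$. Thus $\mathcal S_2$ is the Hilbert–Schmidt class. We set $\mathcal S_\infty(U,X):=\mathcal L(U,X)$. The letter $c$ denotes positive constants that may change from line to line.

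## 2 Basic facts on polynomial stability and input-to-state stability

We first list the results on semigroups that we need.

**Theorem 2.1.** *Let $A$ generate a uniformly bounded semigroup $(T(t))_{t\ge0}$ on $X$.*

1. *[2, Theorem 1.1] The semigroup is semi-uniformly stable if and only if $i\mathbb R\subset\varrho(A)$.*
2. *[3, Theorem 2.4] If $X$ is a Hilbert space and $i\mathbb R\subset\varrho(A)$, then polynomial stability with parameter $\alpha$ is equivalent to $\|R(is,A)\|=O(|s|^\alpha)$ as $|s|\to\infty$.*
3. *[12, Theorem 2.3] Let $X$ be a Hilbert space and $1\le p<\infty$. If $\langle T(\cdot)x,y\rangle\in L^p(\mathbb R_+)$ for all $x\in D((-A)^{\alpha/p})$ and $y\in X$, then the semigroup is polynomially stable with parameter $\alpha$.*

If $0\in\varrho(A)$, $m\in\mathbb N$, and $0<\beta<m$, the moment inequality [5, Proposition 6.6.4] gives
$$
\|(-A)^{-\beta}x\|\le c\,\|x\|^{1-\beta/m}\|A^{-m}x\|^{\beta/m}\qquad\forall x\in X. \tag{2.1}
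$$

Let $\mathcal U=L^q(\mathbb R_+,U)$ with $1<q\le\infty$. We denote the system (1.1) by $\Sigma(A,F)$, and by $\Sigma_{\rm lin}(A,B)$ in the linear case. A vector $b\in X$ is identified with the operator $v\mapsto vb$ on $\mathbb C$. We always assume that a unique mild solution $\phi(\cdot,x_0,u)$ exists on $\mathbb R_+$ for all $x_0\in X$ and $u\in\mathcal U$.

**Definition 2.2** ([16]). The system is *uniformly globally stable (UGS)* if, for some $\gamma,\mu\in\mathcal K_\infty$,
$$
\|\phi(t,x_0,u)\|\le\gamma(\|x_0\|)+\mu(\|u\|_{\mathcal U})\qquad\forall x_0\in X,\ u\in\mathcal U,\ t\ge0. \tag{2.2}
$$
It is *semi-uniformly ISS* if it is UGS and, for some $\kappa\in\mathcal{KL}$ and $\mu\in\mathcal K_\infty$,
$$
\|\phi(t,x_0,u)\|\le\kappa(\|x_0\|_A,t)+\mu(\|u\|_{\mathcal U})\qquad\forall x_0\in D(A),\ u\in\mathcal U,\ t\ge0. \tag{2.3}
$$
It is *polynomially ISS with parameter $\alpha$* if, moreover, $\kappa$ can be chosen with $\kappa(r,t)=O(t^{-1/\alpha})$ for each $r>0$.

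The system has the *semi-uniform limit property* if there is $\mu\in\mathcal K_\infty$ with the following property. For all $\varepsilon,r>0$ there is $\tau<\infty$ such that $\min_{0\le t\le\tau}\|\phi(t,x_0,u)\|\le\varepsilon+\mu(\|u\|_{\mathcal U})$ whenever $\|x_0\|_A\le r$ and $u\in\mathcal U$.

**Theorem 2.3** ([16, Theorem 3.9]). *The system $\Sigma(A,F)$ is semi-uniformly ISS if and only if it is UGS and has the semi-uniform limit property.*

An operator $B\in\mathcal L(U,X)$ is *infinite-time $L^q$-admissible* if $\|\int_0^tT(s)Bu(s)\,ds\|\le c\|u\|_{L^q}$ for all $u\in\mathcal U$ and $t\ge0$. The next lemma is standard; compare [16, Lemma 4.2].

**Lemma 2.4.** *Let $(T(t))_{t\ge0}$ be uniformly bounded and $1/p+1/q=1$.*

1. *$\Sigma_{\rm lin}(A,B)$ is UGS if and only if $B$ is infinite-time $L^q$-admissible. In that case, semi-uniform stability implies semi-uniform ISS, and polynomial stability implies polynomial ISS with the same parameter.*
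2. *If $X$ and $U$ are Hilbert spaces, then this admissibility is equivalent to $\|B^*T(\cdot)^*y\|_{L^p(\mathbb R_+,U)}\le c\|y\|$ for all $y\in X$.*

*Proof.* We have $\phi(t,x_0,u)=T(t)x_0+\int_0^tT(s)Bu(t-s)\,ds$. UGS bounds the integral by $\mu(1)$ on the unit ball of $\mathcal U$, which gives admissibility after reflecting $u$ on $[0,t]$. The rest of statement 1 follows from the same formula and $\|T(t)x_0\|\le\|T(t)R(1,A)\|\,\|x_0\|_A$. Statement 2 is $L^p$–$L^q$ duality. ∎

## 3 Characterization of polynomial input-to-state stability

In this section, we extend Theorem 2.3 to polynomial ISS for $\mathcal U=L^\infty(\mathbb R_+,U)$. We assume that for every $r>0$,
$$
\rho_r(\delta):=\sup\{\|F(\xi,v)\|:\|\xi\|\le r,\ \|v\|_U\le\delta\}\to0\qquad\text{as }\delta\downarrow0. \tag{3.1}
$$
This holds for linear systems and for the bilinear systems of [16]. It implies $\phi(t,x_0,0)=T(t)x_0$.

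**Theorem 3.1.** *Under (3.1), the following statements are equivalent:*

1. *$\Sigma(A,F)$ is polynomially ISS with parameter $\alpha$.*
2. *$\Sigma(A,F)$ is UGS and has the semi-uniform limit property, and $(T(t))_{t\ge0}$ is polynomially stable with parameter $\alpha$.*

*Proof.* [1 ⇒ 2] Apply Theorem 2.3, and take $u=0$ in (2.2) and (2.3).

[2 ⇒ 1] By Theorem 2.3, (2.2) and (2.3) hold with a common $\mu$. Choose a continuous nondecreasing $\tau:\mathbb R_+\to\mathbb R_+$ such that $\kappa(r,\tau(r))\le1/r$ for $r\ge1$. Define
$$
g(\delta):=\sup\{\|\phi(t,x_0,u)-T(t)x_0\|:x_0\in D(A),\ t\ge\tau(\|x_0\|_A),\ \|u\|_\infty\le\delta\}.
$$
Fix $R\ge1$ and a triple $(t,x_0,u)$ occurring in this supremum. If $\|x_0\|_A\ge R$ or $t\ge\tau(R)$, then $\kappa(\|x_0\|_A,t)\le1/R$, so the difference has norm at most $2/R+\mu(\delta)$. Otherwise its norm is at most $2\gamma(R)+\mu(\delta)$, and for $\delta\le1$ the variation of constants formula also bounds it by
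$$
\tau(R)\,\rho_{\gamma(R)+\mu(1)}(\delta)\,\sup_{s\ge0}\|T(s)\|.
$$
Hence the nondecreasing function $g$ is finite, and $\limsup_{\delta\downarrow0}g(\delta)\le2/R$ for every $R\geq 1$. There is therefore $\tilde\mu\in\mathcal K_\infty$ with $\tilde\mu\ge\max\{g,\mu\}$.

Use the definition of $g$ for $t\ge\tau(\|x_0\|_A)$, and (2.2) for smaller $t$. This gives (2.3) with $\tilde\mu$ and the $\mathcal{KL}$ function
$$
\tilde\kappa(r,t):=cr(1+t)^{-1/\alpha}+\gamma(r)e^{\tau(r)-t}.\qquad∎
$$

## 4 Polynomial input-to-state stability of linear systems on Hilbert spaces

We first estimate time averages of orbits frequency by frequency. Next, we derive a sufficient condition for semi-uniform ISS. Finally, we apply it at the critical exponent.

Throughout this section, $X$ and $U$ are Hilbert spaces and $K:=\sup_{t\ge0}\|T(t)\|\geq 1$. For $1<q\le\infty$, define $p\in[1,\infty)$ and $r\in[2,\infty]$ by
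$$
\frac1p=1-\frac1q,\qquad\frac1r=\max\Big\{0,\frac12-\frac1q\Big\}. \tag{4.1}
$$

### 4.1 Localization of the resolvent

Let $(T(t))_{t\ge0}$ be semi-uniformly stable, and write $R(\lambda):=R(\lambda,A)$. For $n\in\mathbb Z$, set
$$
I_n:=[n-\tfrac12,n+\tfrac12],\qquad Q_n:=R(1+in),\qquad M_n:=\max\Big\{1,\ \max_{s\in I_n}\|R(is)\|\Big\}.
$$
The operators $Q_n$ take the place of spectral projections. They satisfy $\|Q_n\|\le K$ and the following Bessel inequality.

**Lemma 4.1.** *For all $x\in X$, both $\sum_n\|Q_nx\|^2$ and $\sum_n\|Q_n^*x\|^2$ are at most $4K^2\|x\|^2$.*

*Proof.* We have $Q_nx=\int_0^{2\pi}e^{-int}f(t)\,dt$, where $f(t):=\sum_{m\ge0}e^{-(t+2\pi m)}T(t+2\pi m)x$. By Parseval's identity,
$$
\sum_n\|Q_nx\|^2=2\pi\int_0^{2\pi}\|f(t)\|^2dt\le\frac{\pi K^2\|x\|^2}{(1-e^{-2\pi})^2}\le4K^2\|x\|^2.
$$
The same argument applies to the adjoint semigroup. ∎

Applying Plancherel's theorem to powers of the resolvent is a known technique; see [1, Theorem 4.7] and [17, Proposition 3.5]. Here we compare the resolvent on each $I_n$ with its values on a vertical line that depends on $n$.

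**Lemma 4.2.** *Let $C\in\mathcal L(X,U)$ and $k\in\mathbb N$. There is $c$, depending only on $K$ and $k$, such that for all $x\in X$ and $\tau\ge1$,*
$$
\frac1\tau\int_\tau^{2\tau}\|CT(t)x\|^2dt\le c\sum_{n\in\mathbb Z}\min\Big\{1,\frac{M_n}\tau\Big\}^{2k+1}\|CQ_n^k\|^2\,\|Q_nx\|^2.
$$

*Proof.* We repeatedly use the resolvent identity
$$
R(\lambda)=\big(I+(\nu-\lambda)R(\lambda)\big)R(\nu), \tag{4.2}
$$
whose factors commute. Put $m_n:=\min\{\tau,M_n\}\ge1$, and let $\lambda=\tau^{-1}+is$ with $s\in I_n$. We have $\|R(\lambda)\|\le K\tau$, so (4.2) with $\nu=is$ gives $\|R(\lambda)\|\le(1+K)M_n$. Therefore $\|R(\lambda)\|\le2Km_n$. Since $|1+in-\lambda|\le2$, the choice $\nu=1+in$ yields
$$
\|CR(\lambda)^k\|\le(5Km_n)^k\|CQ_n^k\|. \tag{4.3}
$$

Let $\lambda':=m_n^{-1}+is$. Then $|\lambda'-\lambda|\le1/m_n$ and $|1+in-\lambda'|\le2$. Two more applications of (4.2) give
$$
\|R(\lambda)x\|\le3K\|R(\lambda')x\|\le3K\big(\|Q_nx\|+2\|R(\lambda')Q_nx\|\big).
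$$
By Plancherel's theorem,
$$
\int_{\mathbb R}\|R(m_n^{-1}+is)Q_nx\|^2ds=2\pi\int_0^\infty e^{-2t/m_n}\|T(t)Q_nx\|^2dt\le\pi K^2m_n\|Q_nx\|^2.
$$
Hence
$$
\int_{I_n}\|R(\tau^{-1}+is)x\|^2ds\le c\,m_n\|Q_nx\|^2. \tag{4.4}
$$

The Fourier transform of $t^ke^{-t/\tau}CT(t)x$, extended by zero to $t<0$, is $k!\,CR(\tau^{-1}+is)^{k+1}x$. Plancherel's theorem, (4.3), and (4.4) now show that
$$
\begin{aligned}
e^{-4}\tau^{2k}\int_\tau^{2\tau}\|CT(t)x\|^2dt
&\le\frac{(k!)^2}{2\pi}\sum_n\int_{I_n}\|CR(\tau^{-1}+is)^{k+1}x\|^2ds\\
&\le c\sum_nm_n^{2k+1}\|CQ_n^k\|^2\|Q_nx\|^2.
\end{aligned}
$$
Divide by $\tau^{2k+1}$. ∎

### 4.2 A sufficient condition for semi-uniform input-to-state stability

Fix $B\in\mathcal L(U,X)$ and $k\in\mathbb N$. For $j\in\mathbb N_0$, define
$$
\Lambda_j:=\{n\in\mathbb Z:2^j\le M_n<2^{j+1}\},\qquad\Phi_j:=2^{j/p}\sup_{n\in\Lambda_j}\|Q_n^kB\|,
$$
with $\Phi_j:=0$ if $\Lambda_j$ is empty. The sets $\Lambda_j$ play the role of the dyadic strips used for diagonal systems in [6] and [16, Theorem 4.10].

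**Proposition 4.3.** *Let $(T(t))_{t\ge0}$ be semi-uniformly stable. If $q<2$, assume in addition that $U=X$ and that $B$ commutes with the semigroup. If $(\Phi_j)\in\ell^r$ for some $k\in\mathbb N$, then $B$ is infinite-time $L^q$-admissible. In particular, $\Sigma_{\rm lin}(A,B)$ is semi-uniformly ISS for $\mathcal U=L^q(\mathbb R_+,U)$.*

*Proof.* Take $y\in X$. For $j,l\in\mathbb N_0$, set
$$
h(t):=\|B^*T(t)^*y\|,\qquad a_l^2:=2^{-l}\int_{2^l}^{2^{l+1}}h(t)^2dt,\qquad y_j^2:=\sum_{n\in\Lambda_j}\|Q_n^*y\|^2.
$$
Passing to the adjoint semigroup replaces $Q_n$ by $Q_{-n}^*$ and $M_n$ by $M_{-n}$. Since $2k+1\ge3$, Lemma 4.2 with $C=B^*$ and $\tau=2^l$ gives
$$
a_l^2\le c\sum_j\min\{1,2^{j-l}\}^3\,2^{-2j/p}\,\Phi_j^2y_j^2.
$$
Consequently,
$$
2^{l/p}a_l\le c\sum_jw_{l-j}\Phi_jy_j,\qquad w_m:=2^{m/p}\min\{1,2^{-3m/2}\}.
$$
As $0<1/p\le1$, we have $w\in\ell^1(\mathbb Z)$. Young's inequality, Hölder's inequality, and Lemma 4.1 yield
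$$
\Big(\sum_l2^la_l^p\Big)^{1/p}\le c\|(\Phi_jy_j)\|_{\ell^p}\le c\|(\Phi_j)\|_{\ell^r}\|(y_j)\|_{\ell^2}\le c\|(\Phi_j)\|_{\ell^r}\|y\|.
$$

If $q\ge2$, then $p\le2$, and so $\int_{2^l}^{2^{l+1}}h^p\,dt\le2^la_l^p$. If $q<2$, commutativity gives $h(t)\le Kh(s)$ for $t\ge s$, and so $\int_{2^{l+1}}^{2^{l+2}}h^p\,dt\le2^{l+1}K^pa_l^p$. Finally, $h\le K\|B\|\|y\|$ on $[0,2]$. In both cases $\|h\|_{L^p}\le c\|y\|$, and Lemma 2.4 applies. ∎

### 4.3 The critical exponent

We now state the main result. For bounded inputs, that is, $q=\infty$, the exponents in (4.1) are $p=1$ and $r=2$.

**Theorem 4.4.** *Let $X$ and $U$ be Hilbert spaces, $\alpha>0$, $1<q\le\infty$, and $B_0\in\mathcal L(U,X)$. With $p$ and $r$ as in (4.1), the following statements are equivalent:*

1. *$B_0\in\mathcal S_r(U,X)$. (This is no restriction when $q\le2$.)*
2. *For every generator $A$ of a polynomially stable semigroup with parameter $\alpha$ on $X$, the system $\Sigma_{\rm lin}(A,(-A)^{-\alpha/p}B_0)$ is polynomially ISS with parameter $\alpha$ for $\mathcal U=L^q(\mathbb R_+,U)$.*

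*Proof.* Write $\beta:=\alpha/p$ and $B:=(-A)^{-\beta}B_0$.

[1 ⇒ 2] If $q\le2$, we regard $B_0u$ as the input. Thus we may assume in this case that $U=X$ and $B_0=I$, so that $B$ commutes with the semigroup.

Fix an integer $m>\beta$. The identity $(1+in)A^{-1}Q_n=A^{-1}+Q_n$ gives $\|A^{-m}Q_n^m\|\le c(1+|n|)^{-m}$. By (2.1),
$$
\|(-A)^{-\beta}Q_n^m\|\le c(1+|n|)^{-\beta}.
$$
For $n\in\Lambda_j$, statement 2 of Theorem 2.1 gives $2^{j/p}\le M_n^{1/p}\le c(1+|n|)^\beta$. With $k:=m+1$, we therefore obtain
$$
\Phi_j\le c\sup_{n\in\Lambda_j}\|Q_nB_0\|. \tag{4.5}
$$
In particular $(\Phi_j)\in\ell^\infty$, which is all that is needed when $q\le2$.

Let $q>2$, so that $2\le r<\infty$. Let $B_0=\sum_ls_l\langle\cdot,v_l\rangle e_l$ be a singular value decomposition. For a unit vector $z\in X$, the inequalities of Hölder and Bessel give
$$
\begin{aligned}
\|B_0^*Q_n^*z\|^r&=\Big(\sum_ls_l^2|\langle Q_n^*z,e_l\rangle|^2\Big)^{r/2}\\
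&\le\|Q_n^*z\|^{r-2}\sum_ls_l^r|\langle z,Q_ne_l\rangle|^2\le K^{r-2}\sum_ls_l^r\|Q_ne_l\|^2.
\end{aligned}
$$
Take the supremum over $z$ and sum over $n$. By Lemma 4.1,
$$
\sum_n\|Q_nB_0\|^r\le4K^r\sum_ls_l^r<\infty.
$$
The sets $\Lambda_j$ are disjoint, so (4.5) gives $(\Phi_j)\in\ell^r$. For every $q$, statement 2 now follows from Proposition 4.3 and Lemma 2.4.

[2 ⇒ 1] Let $q>2$ and suppose that $B_0\notin\mathcal S_r(U,X)$. Then there are an orthonormal sequence $(e_l)_{l\in\mathbb N}$, unit vectors $v_l\in U$, and positive numbers $s_l$ such that
$$
B_0v_l=s_le_l,\qquad(s_l)\notin\ell^r.
$$
For compact $B_0$, these come from the singular value decomposition. Otherwise $B_0$ is bounded below on a closed infinite-dimensional subspace. Choosing $(e_l)$ in the image of that subspace, we obtain $\inf_ls_l>0$.

Define a normal operator $A$ by $Ae_l:=\lambda_le_l$, where $\lambda_l:=-2^{-l}+i2^{l/\alpha}$, and by $A:=-I$ on $\{e_l:l\in\mathbb N\}^\perp$. It generates a contraction semigroup with
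$$
\|T(t)R(1,A)\|\le e^{-t}+\sup_l2^{-l/\alpha}e^{-2^{-l}t}=O(t^{-1/\alpha}).
$$
For $y\in X$ and $2^l\le t\le2^{l+1}$,
$$
\|B^*T(t)^*y\|\ge|\langle T(t)Bv_l,y\rangle|\ge e^{-2}|\lambda_l|^{-\beta}s_l|\langle e_l,y\rangle|\ge c\,2^{-l/p}s_l|\langle e_l,y\rangle|.
$$
Statement 2 and Lemma 2.4 then imply $\sum_ls_l^p|\langle e_l,y\rangle|^p\le c\|y\|^p$ for all $y\in X$. Hence $(s_l^p)$ lies in $\ell^{2/(2-p)}$, the dual of $\ell^{2/p}$. Since $r=2p/(2-p)$, this contradicts $(s_l)\notin\ell^r$. ∎

The necessity in Theorem 4.4 concerns all generators at once, and a particular generator may admit further input operators. The exponent, however, is exact for each individual semigroup.

**Corollary 4.5.** *Let $A$ generate a uniformly bounded semigroup on a Hilbert space $X$, with $0\in\varrho(A)$. For $\alpha>0$ and $2\le p<\infty$, the following statements are equivalent:*

1. *The semigroup is polynomially stable with parameter $\alpha$.*
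2. *For every Banach space $V$ and every finite-rank $B\in\mathcal L(V,X)$ with $\operatorname{ran}(B)\subset D((-A)^\alpha)$, the system $\Sigma_{\rm lin}(A,B)$ is polynomially ISS with parameter $\alpha$ for $\mathcal U=L^\infty(\mathbb R_+,V)$.*
3. *For every $b\in D((-A)^\alpha)$, the system $\Sigma_{\rm lin}(A,b)$ is UGS for $\mathcal U=L^\infty(\mathbb R_+,\mathbb C)$.*
4. *$T(\cdot)x\in L^p(\mathbb R_+,X)$ for every $x\in D((-A)^{\alpha/p})$.*

*Proof.* For 1 ⇒ 2, regard $Bu$ as an input with values in the finite-dimensional Hilbert space $\operatorname{ran}(B)$, and apply Theorem 4.4 with $q=\infty$ and $B_0:=(-A)^\alpha|_{\operatorname{ran}(B)}$. The implication 2 ⇒ 3 is immediate. For 1 ⇒ 4, apply Theorem 4.4 to $A^*$ with $B_0=I$ and $q=p/(p-1)\le2$, and use statement 2 of Lemma 2.4. The implications 3 ⇒ 1 and 4 ⇒ 1 follow from statement 3 of Theorem 2.1, the former by way of Lemma 2.4. ∎

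For $1\le p<2$, the implication 1 ⇒ 4 fails for some semigroup on each infinite-dimensional Hilbert space. This follows from Theorem 4.4 with $B_0=I\notin\mathcal S_r$, by duality and the closed graph theorem.

The next example requires no information on eigenvectors.

**Example 4.6.** On $\Omega=(0,1)^2$, consider
$$
z_{tt}-\Delta z+az_t=\sum_{k=1}^\infty b_ku_k(t),\qquad z|_{\partial\Omega}=0,
$$
where $a$ is the indicator function of $(0,\frac12)\times(0,1)$. Let $L:=-\Delta$ with Dirichlet boundary conditions. The operator $A(z,w):=(w,-Lz-aw)$, with domain $D(L)\times H_0^1(\Omega)$, generates a contraction semigroup on $X:=H_0^1(\Omega)\times L^2(\Omega)$. Stahn [15] proved that it is polynomially stable with optimal parameter $3/2$.

By contractivity and [9, Corollary 4.30],
$$
D((-A)^{1/2})=[X,D(A)]_{1/2}=D(L^{3/4})\times D(L^{1/4}).
$$
Suppose that $b_k\in D(L^{3/4})$ and $ab_k=0$. Then $A(0,b_k)=(b_k,0)$, and hence $\|(-A)^{3/2}(0,b_k)\|\le c\|L^{3/4}b_k\|_{L^2}$. If $\sum_k\|L^{3/4}b_k\|_{L^2}^2<\infty$, Theorem 4.4 gives polynomial ISS with parameter $3/2$ for $\mathcal U=L^\infty(\mathbb R_+,\ell^2)$.

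## 5 Polynomial input-to-state stability of linear systems on Banach spaces

In this section, we show that the Hilbert space assumption is essential even for scalar inputs. We say that $X$ has *property* $(\mathrm P_\alpha)$ if $\Sigma_{\rm lin}(A,b)$ is UGS for $\mathcal U=L^\infty(\mathbb R_+,\mathbb C)$ whenever $A$ generates a polynomially stable semigroup with parameter $\alpha$ on $X$ and $b\in D((-A)^\alpha)$. By Lemma 2.4, UGS may be replaced here by polynomial ISS with parameter $\alpha$. The property is invariant under isomorphisms.

**Theorem 5.1.** *Let $\alpha>0$, and let $X$ be a Banach space with an unconditional basis. Then $X$ has property $(\mathrm P_\alpha)$ if and only if it is isomorphic to a Hilbert space.*

In particular, the critical exponent fails on $c_0$ and $\ell^1$, and on $\ell^s$ and $L^s(0,1)$ for $1<s<\infty$, $s\ne2$.

The reduction to complemented block bases, including the splitting of each block, follows Kalton and Lancien's work on maximal regularity [7, Theorem 3.3]. Their semigroups are analytic, whereas ours must oscillate and decay slowly. The spaces $\ell^1$ and $c_0$ need a separate construction.

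If $X$ has $(\mathrm P_\alpha)$, the uniform boundedness principle gives, for each generator $A$ as above, a constant $c_A$ such that
$$
\Big\|\int_0^tu(s)T(s)(-A)^{-\alpha}x\,ds\Big\|\le c_A\|u\|_\infty\|x\| \tag{5.1}
$$
for all $x\in X$, $u\in L^\infty(\mathbb R_+,\mathbb C)$, and $t\ge0$.

### 5.1 Block bases

**Lemma 5.2.** *If $X$ has $(\mathrm P_\alpha)$, then every block basis of an unconditional basis of $X$ spans a complemented subspace.*

*Proof.* Let $(z_k)$ be a normalized block basis. Partition $\mathbb N$ into consecutive finite intervals, the $k$th of which contains the support of $z_k$. Let $P_k$ be the corresponding coordinate projections. By unconditionality, there is $D\ge1$ such that
$$
\Big\|\sum_k\theta_kP_kx\Big\|\le D\sup_k|\theta_k|\,\|x\| \tag{5.2}
$$
for all bounded scalar sequences $(\theta_k)$. Choose norm-one functionals $z_k^*$ with $z_k^*(z_k)=1$, and set $E_kx:=z_k^*(P_kx)z_k$. Then $E_k$ is a projection, $E_kP_k=P_kE_k=E_k$, and $\|E_k\|\le D$. It suffices to prove that $\sum_kE_k$ is bounded on the dense space $X_0$ of finitely supported vectors.

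Put $\varepsilon_k:=10^{-4k}$, $\omega_k:=\varepsilon_k^{-1/\alpha}$, and $\lambda_{k,\nu}:=i\omega_k-\nu\varepsilon_k$ for $\nu=1,2$. Since $(\varepsilon_k)$ is geometric,
$$
\sup_{t>0}\sum_k(\varepsilon_kt)^\eta e^{-\varepsilon_kt}<\infty\qquad\forall\eta>0. \tag{5.3}
$$
Define
$$
T(t)x:=\sum_ke^{\lambda_{k,1}t}P_kx+\sum_k\big(e^{\lambda_{k,2}t}-e^{\lambda_{k,1}t}\big)E_kx.
$$
The coefficients in the second sum have modulus at most $\varepsilon_kte^{-\varepsilon_kt}$. Thus $T(t)$ is uniformly bounded by (5.2) and (5.3).

The operator $T(t)$ multiplies $\operatorname{ran}(P_k-E_k)$ by $e^{\lambda_{k,1}t}$ and $\operatorname{ran}(E_k)$ by $e^{\lambda_{k,2}t}$. The semigroup law and strong continuity therefore hold on $X_0$, and hence on $X$. The generator $A$ acts on these subspaces as $\lambda_{k,1}$ and $\lambda_{k,2}$. By (5.3),
$$
\|T(t)R(1,A)\|\le3D\sum_k\varepsilon_k^{1/\alpha}e^{-\varepsilon_kt}=O(t^{-1/\alpha}),
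$$
so (5.1) applies.

The intervals $J_k:=[10^{-2}/\varepsilon_k,10^2/\varepsilon_k)$ are disjoint. Let $u(t):=e^{-i\omega_kt}$ on $J_k$, and $u:=0$ outside their union. For $\nu=1,2$,
$$
\Big|\varepsilon_k\int_0^\infty u(t)e^{\lambda_{k,\nu}t}dt-\frac1\nu\Big|\le2\int_{\mathbb R_+\setminus J_k}\varepsilon_ke^{-\varepsilon_kt}dt<0.03.
$$
Set $f(\lambda):=(-\lambda)^{-\alpha}\int_0^\infty u(t)e^{\lambda t}dt$ and $d_k:=f(\lambda_{k,2})-f(\lambda_{k,1})$. We have $|f(\lambda_{k,1})|\le1$. Moreover, $(-\lambda_{k,\nu})^{-\alpha}/\varepsilon_k\to e^{i\pi\alpha/2}$ for $\nu=1,2$. Hence there is $k_0$ such that $|d_k|\ge1/3$ for $k\ge k_0$.

For $x\in X_0$, letting $t\to\infty$ in (5.1) gives
$$
\Big\|\sum_kf(\lambda_{k,1})P_kx+\sum_kd_kE_kx\Big\|\le c_A\|x\|.
$$
By (5.2), $\|\sum_kd_kE_kx\|\le(c_A+D)\|x\|$. Applying $\sum_{k\ge k_0}d_k^{-1}P_k$, we obtain
$$
\Big\|\sum_{k\ge k_0}E_kx\Big\|\le3D(c_A+D)\|x\|.
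$$
The remaining terms are finite in number. ∎

### 5.2 The spaces $\ell^1$ and $c_0$

**Lemma 5.3.** *Neither $\ell^1$ nor $c_0$ has $(\mathrm P_\alpha)$.*

*Proof.* Let $Z=\ell^1(\mathbb Z)$ and $X=\ell^1(\mathbb N,Z)$, or let $Z=c_0(\mathbb Z)$ and $X=c_0(\mathbb N,Z)$. Then $X$ is isometric to $\ell^1$ or $c_0$, respectively. Let $S$ be the shift on $Z$. The operators $V=\sum_nv_nS^n$ with $(v_n)\in\ell^1(\mathbb Z)$ form a commutative Banach algebra $W$, and $\|V\|=\sum_n|v_n|$. The characters of $W$ are $V\mapsto\widehat V(\theta):=\sum_nv_ne^{in\theta}$, $\theta\in\mathbb R$.

*Step 1: A polynomially stable semigroup.* For $N\in\mathbb N$, define the following elements of $W$:
$$
\Gamma:=2I-S-S^{-1},\qquad G_N:=N(S-I),\qquad L_N:=I+N^2\Gamma=I-S^{-1}G_N^2.
$$
The exponential series shows that $e^{tG_N}$ and $e^{-t\Gamma}$ are contractions for $t\geq0$. Hence $\|e^{-tL_N}\|\le e^{-t}$, and the Laplace formula for negative powers gives $\|L_N^{-\alpha/2}\|\le1$. Set
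$$
A_N:=G_N-L_N^{-\alpha/2}.
$$

For $z\notin[-4,0]$, let $w$ be the root of $w+w^{-1}=z+2$ with $|w|<1$. Direct multiplication gives $(z+\Gamma)^{-1}=w(1-w^2)^{-1}\sum_nw^{|n|}S^n$, and so
$$
\|z(z+\Gamma)^{-1}\|=\frac{|1-w|\,(1+|w|)}{|1+w|\,(1-|w|)}.
$$
As $z\to0$ in a sector $|\arg z|\le\theta<\pi$, we have $w=1-\sqrt z+O(|z|)$, so this norm stays bounded. It is bounded on the rest of the sector because $\Gamma$ is bounded with spectrum $[0,4]$. Replacing $z$ by $(z+1)/N^2$, we obtain
$$
\sup_N\ \sup_{|\arg z|\le\theta}\|z(z+L_N)^{-1}\|<\infty\qquad\forall\theta<\pi. \tag{5.4}
$$

Fix $0<\theta_0<\min\{\pi,\pi/\alpha\}$. On $|\arg z|\le\theta_0$, the functions
$$
\psi_0(z):=\exp(-z^{-\alpha/2})-\frac z{1+z},\qquad\psi_1(z):=z^{-1}\exp(-z^{-\alpha/2})
$$
are bounded by $c\min\{|z|^\eta,|z|^{-\eta}\}$ for some $\eta>0$. Cauchy's formula over the boundary of this sector and (5.4) show that $\psi_0(\sigma L_N)$ and $\psi_1(\sigma L_N)$ are bounded uniformly in $N$ and $\sigma>0$. So is $\sigma L_N(I+\sigma L_N)^{-1}$, by (5.4). Taking $\sigma=t^{-2/\alpha}$ and multiplying by $e^{tG_N}$ gives
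$$
\|e^{tA_N}\|\le c,\qquad\|e^{tA_N}L_N^{-1}\|\le c\,t^{-2/\alpha}\qquad\forall N\in\mathbb N,\ t>0. \tag{5.5}
$$

Thus $T(t):=\bigoplus_Ne^{tA_N}$ is a uniformly bounded $C_0$-semigroup on $X$. Let $A$ be its generator. The operators $R_N:=R(1,A_N)$ and $G_NR_N=R_N-I+L_N^{-\alpha/2}R_N$ are bounded uniformly in $N$. Hence so is $L_NR_N^2=R_N^2-S^{-1}(G_NR_N)^2$. By (5.5), $\|T(t)R(1,A)^2\|\le ct^{-2/\alpha}$. Applying (2.1) to $A-I$, we conclude that the semigroup is polynomially stable with parameter $\alpha$.

*Step 2: A consequence of $(\mathrm P_\alpha)$.* Suppose that (5.1) holds. For compactly supported $u\in L^\infty(\mathbb R_+,\mathbb C)$, the operator
$$
V:=\int_0^\infty u(t)e^{tA_N}(-A_N)^{-\alpha}dt=\sum_nv_nS^n\in W
$$
has norm at most $c_A\|u\|_\infty$. Let $h(t)=\sum_\xi h_\xi e^{i\xi t}$ be a trigonometric polynomial with real frequencies, and let $\|h\|_\infty:=\sup_{t\in\mathbb R}|h(t)|$. Then
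$$
\Big|\sum_\xi h_\xi\widehat V(\xi/N)\Big|=\Big|\sum_nv_nh(n/N)\Big|\le c_A\|u\|_\infty\|h\|_\infty.
$$
As $N\to\infty$,
$$
\widehat{A_N}(\xi/N)=N(e^{i\xi/N}-1)-\Big(1+4N^2\sin^2\frac\xi{2N}\Big)^{-\alpha/2}\to a(\xi):=i\xi-(1+\xi^2)^{-\alpha/2}.
$$
Let $N\to\infty$, and then take the supremum over $u$. We obtain
$$
\|Hh\|_{L^1(\mathbb R_+)}\le c_A\|h\|_\infty,\qquad\text{where }(Hh)(t):=\sum_\xi h_\xi(-a(\xi))^{-\alpha}e^{ta(\xi)}. \tag{5.6}
$$

*Step 3: Failure of (5.6).* Let $h$ be a trigonometric polynomial with $|h|\ge1$ on $\mathbb R$. For $\omega>0$, put $\varepsilon:=\omega^{-\alpha}$ and
$$
h^\omega(t):=h(t)\cos\omega t,\qquad g_\omega(t):=\varepsilon e^{-\varepsilon t}h(t)\cos(\omega t+\pi\alpha/2).
$$
For each fixed $\xi$, as $\omega\to\infty$,
$$
\varepsilon^{-1}(-a(\xi\pm\omega))^{-\alpha}\to e^{\pm i\pi\alpha/2},\qquad\varepsilon^{-1}\operatorname{Re}a(\xi\pm\omega)\to-1,
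$$
while $\operatorname{Im}a(\xi\pm\omega)=\xi\pm\omega$. Compare the finitely many terms of $Hh^\omega$ and $g_\omega$ after the substitution $s=\varepsilon t$. Dominated convergence gives $\|Hh^\omega-g_\omega\|_{L^1}\to0$. Moreover, $\sup_{t\geq0}|g_\omega(t)|\to0$ and
$$
\|g_\omega\|_{L^1}\ge\int_0^\infty\varepsilon e^{-\varepsilon t}\cos^2(\omega t+\pi\alpha/2)\,dt\to\frac12.
$$
The inequality $|f+g|\ge|f|+|g|-2\min\{|f|,|g|\}$ and dominated convergence now yield
$$
\liminf_{\omega\to\infty}\|H(h+\zeta h^\omega)\|_{L^1}\ge\|Hh\|_{L^1}+\frac{|\zeta|}2\qquad\forall\zeta\in\mathbb C. \tag{5.7}
$$

We apply this to the classical Riesz products with imaginary coefficients, due to Salem and Zygmund. Fix $m\in\mathbb N$, and define
$$
h_0:=1,\qquad h_k(t):=h_{k-1}(t)\big(1+im^{-1/2}\cos\omega_kt\big),\quad k=1,\dots,m.
$$
For any choice of frequencies, $1\le|h_k|\le(1+1/m)^{m/2}\le\sqrt e$. By (5.7), we can choose $\omega_1,\dots,\omega_m$ successively so that
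$$
\|Hh_k\|_{L^1}\ge\|Hh_{k-1}\|_{L^1}+\frac1{3\sqrt m}.
$$
Then (5.6) gives $\sqrt m/3\le c_A\sqrt e$, which is false for large $m$. ∎

### 5.3 Proof of Theorem 5.1

Sufficiency follows from Corollary 4.5. For necessity, let $X$ be infinite-dimensional and have $(\mathrm P_\alpha)$. We use the following theorem of Lindenstrauss and Tzafriri [8, Theorem 2.a.10]: if every block basis of every permutation of a normalized unconditional basis spans a complemented subspace, then that basis is equivalent to the unit vector basis of $c_0$ or of $\ell^s$ for some $1\le s<\infty$.

By Lemma 5.2, this conclusion holds for *every* normalized unconditional basis of $X$. By Lemma 5.3, $X$ is therefore isomorphic to $\ell^s$ for some $1<s<\infty$.

By Pełczyński's theorem [13], $\ell^s$ is isomorphic to $(\bigoplus_n\ell_n^2)_{\ell^s}$. The natural basis of the latter space is normalized and unconditional. It contains a subsequence equivalent to the unit vector basis of $\ell^s$, and also arbitrarily long segments isometrically equivalent to Euclidean bases. Unless $s=2$, it is therefore equivalent to none of the bases listed above. Hence $s=2$. ∎

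## 6 Conclusion

On Hilbert spaces, the critical range condition gives polynomial ISS with respect to bounded inputs for every polynomially stable semigroup, provided that $(-A)^\alpha B$ is Hilbert–Schmidt. This class cannot be enlarged for all generators at once. Among Banach spaces with an unconditional basis, the scalar-input version of this statement characterizes Hilbert spaces up to isomorphism. It would be interesting to find the smallest logarithmic strengthening of the range condition that restores polynomial ISS on $L^s$-spaces, and to treat unbounded input operators.
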